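\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BF}{\mathrm{BF}}

\title[Hidden vertices and routine Bayes factors]{How Far a Chain of Hidden Vertices Can Move a Routine Bayes Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Replacing an edge $X\to Z$ by a chain through $k$ hidden vertices, all variables having $r$ states, leaves the model unchanged but alters its Bayes factor against independence. For binary variables and diffuse priors, Zwiernik and Smith found a change of order $(\log n)^k$. We determine the worst case under the routine conjugate (BDeu) prior, for every fixed $r\geq2$, $k\geq1$ and effective sample size $\beta>0$. Over tables whose cell frequencies are bounded away from zero, the largest inflation of the Bayes factor is $n^{\Delta}$ up to logarithmic factors, where
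\[
2\Delta=(r-1)^2-\min\Big\{\frac{\beta(r-1)}{r},\ \binom r2+\sum_{j=0}^{r-2}\Big\lfloor\frac{j}{k+1}\Big\rfloor\Big\}.
\]
This order is attained when $X$ and $Z$ are independent. When the second term of the minimum is strictly the smaller, we also find the exact power of $\log n$. As a consequence we obtain two Bayesian networks, both containing the true distribution, whose ranking is reversed with probability tending to one by subdividing their edges, whatever the value of $\beta$.
\end{abstract}

\maketitle

\section{Introduction}

A Bayes factor is meant to compare two models, but it is computed from two priors. When the priors are produced by a fixed rule, such as that of \citet{HGC}, two graphs defining the same family of distributions can receive different scores. \citet{ZS} view this as a failure of \emph{independence of irrelevant alternatives} (IIA). Their example comes from phylogenetics, where any edge $X\to Z$ could equally well be drawn with $k$ unobserved ancestors along it. They show that, for independent binary $X$ and $Z$ and a prior density bounded above and away from zero, these ancestors add $k\log\log n$ to the log marginal likelihood of a sample of size $n$.

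This discrepancy is of smaller order than the BIC penalty. Vertices of degree two have a similarly mild effect in the Gaussian latent trees of \citet{DLWZ}. One might therefore hope that IIA survives at the order $\log n$. In this paper we ask how large the discrepancy can become when the number of states, the strength of the prior and the data are allowed to vary. For the routine conjugate priors, and for tables with cell frequencies bounded away from zero, we find its exact leading term. The rate of Zwiernik and Smith is the worst possible for binary variables when the effective sample size $\beta$ exceeds $2$. If $\beta<2$, or if the variables have three or more states, a single hidden vertex can multiply the Bayes factor by a power of $n$.

The question concerns the prior probability that a product of random stochastic matrices falls near a given matrix. For unconstrained matrices with regular priors much is known. \citet{YB} found the exponent with which a product of complex Gaussian matrices is close to zero. In the real case this exponent is twice the learning coefficient, in the sense of \citet{Wat}, of a linear network. It was computed by \citet{AW} for two factors and by \citet{Aoy} for any number, and \citet{LR} identified it with a codimension. \citet{Tian} gives the sharp asymptotics over both fields. For two stochastic factors, \citet{Hay} found the learning coefficient under a prior that is positive and bounded, and left Dirichlet priors for future work. Under such a positive bounded prior, the rate at independence for longer chains follows from the results on linear networks by a change of variables, and we do not claim that case as new.

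The routine priors, however, are unbounded whenever $\beta<r^2$, where $r$ is the number of states. They blow up on every face of the parameter space, and these faces meet the singular set of the likelihood in many ways. It is known from mixture models that Dirichlet priors can cause phase transitions by emptying hidden states \citep{RM,WW}. Our main task is to show that, for chains of every length, no pattern of small entries combined with rank conditions does better than two simple mechanisms, and to show this uniformly in the data. We do not enumerate the patterns. Instead we use the complex Pr\'ekopa theorem of \citet{B98} to compare all of them with a single isotropic Gaussian integral.

Section~\ref{sec:example} fixes the models and priors. In Section~\ref{sec:prior} we state the estimate for the induced prior, allowing different numbers of states along the chain. In Section~\ref{sec:asym} we deduce the behaviour of the Bayes factor and give an example of preference reversal. We close with a short discussion. The longer proofs are in the Appendix.

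\section{The running example}\label{sec:example}

Fix $k\geq1$ and put $m=k+1$. Let $M_1^{(k)}$ be the Bayesian network
\[
X=Y_0\to Y_1\to\cdots\to Y_k\to Y_m=Z
\]
in which only $X$ and $Z$ are observed. The variable $Y_i$ takes the $r_i=d_i+1\geq2$ values $0,\dots,d_i$. Write $P_i$ for the $r_{i-1}\times r_i$ transition matrix of the $i$th edge, so that the conditional distribution of $Z$ given $X$ is
\[
W=P_1P_2\cdots P_m.
\]
Under the prior all rows of all the $P_i$ are independent, and those of $P_i$ are $\mathrm{Dir}(\alpha_i,\dots,\alpha_i)$ with $\alpha_i>0$.

Let $M_1^{(0)}$ be the network $X\to Z$, with independent Dirichlet rows for $W$. Let $M_0$ be the model of independence, with a Dirichlet prior on the distribution of $Z$. In all three models the distribution of $X$ has the same Dirichlet prior, independent of the other parameters. If every $r_i\geq\min(r_0,r_m)$, then $M_1^{(k)}$ and $M_1^{(0)}$ both parametrise the saturated model.

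For a table of counts $\mathbf u=[u_{xz}]$ with total $n$, denote the marginal likelihoods by $L_1^{(k)}$, $L_1^{(0)}$ and $L_0$, and put $\BF_k=L_1^{(k)}/L_0$. The effect of the hidden vertices is measured by
\[
D_k(\mathbf u)=\frac{\BF_k}{\BF_0}=\frac{L_1^{(k)}}{L_1^{(0)}}.
\]
If the choice of parametrisation were irrelevant, we would have $D_k=1$.

By the \emph{routine case} we mean that every variable has $r$ states, every row of every transition matrix is Dirichlet with parameters $\beta/r^2$, and every vertex without a parent has Dirichlet parameters $\beta/r$. This is the BDeu prior with effective sample size $\beta$. The choice $r=2$, $\beta=4$ gives the uniform rows used by \citet{ZS}.

Throughout, $k$ is fixed and $n$ grows. We make no use of the limit $k\to\infty$ in \citet[Proposition 3.2]{ZS}. Its conclusion $\BF_k\to0$ cannot hold for all tables, since the marginal likelihoods of the samples of a given size sum to one.

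\section{The prior induced by conjugate selection}\label{sec:prior}

All norms are Euclidean or Frobenius norms, and $\ell(\epsilon)=1+\max\{0,\log(1/\epsilon)\}$. We write $f\lesssim g$ if $f\leq Kg$ for a constant $K$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the numbers of states, on the hyperparameters and on the bound $\eta$ introduced below.

We need the following known result, in the form given by \citet[Theorems A and C, Corollary 2.6]{Tian}. The complex exponent is due to \citet{YB} and the real exponents to \citet{Aoy}.

\begin{theorem}\label{th:gauss}
Let $C$ be the codimension of the set $\{A_1\cdots A_m=0\}$ in the space of tuples of $d_{i-1}\times d_i$ matrices. There is an integer $\nu\geq0$, depending only on $d_0,\dots,d_m$, such that independent standard Gaussian matrices $G_i$ of these sizes satisfy, for $0<\epsilon\leq1$,
\[
\PP(\|G_1\cdots G_m\|\leq\epsilon)\asymp
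\begin{cases}
\epsilon^{C}\ell(\epsilon)^\nu&\text{for real entries},\\
\epsilon^{2C}\ell(\epsilon)^\nu&\text{for complex entries}.
\end{cases}
\]
If every $d_i=r-1$, and $h$ is the remainder of $r-1$ on division by $k+1$, then
\begin{equation}\label{eq:C}
C=C_k(r):=\binom r2+\sum_{j=0}^{r-2}\Big\lfloor\frac j{k+1}\Big\rfloor,
\qquad \nu=h(k+1-h).
\end{equation}
\end{theorem}

There are two simple ways for the rows of $W$ to agree to within $O(\epsilon)$. In the first, all $P_i$ stay away from the boundary and successive edges annihilate complementary parts of the signal. The prior probability of this is of order $\epsilon^C\ell(\epsilon)^\nu$. In the second, one variable $Y_i$ is almost constant, because all rows of $P_i$ lie within $\epsilon$ of the same vertex of the simplex. This has probability of order $\epsilon^{b_i}$, where $b_i=\alpha_ir_{i-1}d_i$. Put
\begin{equation}\label{eq:kappa}
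\kappa=\min\{C,b_1,\dots,b_m\}.
\end{equation}
Our main estimate says that nothing gives a smaller exponent, whichever strictly positive matrix is the target. For $\eta>0$ let $\mathcal Q_\eta$ be the set of $r_0\times r_m$ stochastic matrices with all entries at least $\eta$.

\begin{proposition}\label{prop:ball}
Let the numbers $r_i\geq2$ and $\alpha_i>0$ be arbitrary.
\begin{enumerate}
\item[(i)] There is a constant $\nu'$ such that, uniformly in $Q\in\mathcal Q_\eta$ and $\epsilon>0$,
\[
\PP(\|W-Q\|\leq\epsilon)\lesssim\epsilon^{d_m+\kappa}\ell(\epsilon)^{\nu'}.
\]
If $b_i>C$ for all $i$, then one can take $\nu'=\nu$.
\item[(ii)] If all rows of $Q\in\mathcal Q_\eta$ are equal and $0<\epsilon\leq1$, then
\[
\PP(\|W-Q\|\leq\epsilon)\gtrsim\epsilon^{d_m}\Big(\epsilon^C\ell(\epsilon)^\nu+\sum_{i=1}^k\epsilon^{b_i}\Big).
\]
\end{enumerate}
\end{proposition}

The proof is in Sections~\ref{app:lemmas}--\ref{app:lower}. The term $b_m$ is missing from (ii), because $Z$ cannot be almost constant when $Q$ is strictly positive. The powers of $\epsilon$ in the two bounds therefore agree provided that
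\begin{equation}\label{eq:last}
b_m\geq\min\{C,b_1,\dots,b_k\}.
\end{equation}
This always holds in the routine case, where every $b_i$ equals $\beta(r-1)/r$. It also holds whenever $\alpha_m\geq1$, since $C\leq d_{m-1}d_m$.

\section{Asymptotic analysis}\label{sec:asym}

Fix $0<\eta<1/(r_0r_m)$, and let $\mathcal U_n$ be the set of tables with total $n$ and all counts at least $\eta n$.

\begin{theorem}\label{th:main}
Assume \eqref{eq:last} and put $\Delta=(d_0d_m-\kappa)/2$.
\begin{enumerate}
\item[(a)] As $n\to\infty$,
\[
\max_{\mathbf u\in\mathcal U_n}\log D_k(\mathbf u)=\Delta\log n+O(\log\log n).
\]
\item[(b)] For a random sample from a strictly positive distribution under which $X$ and $Z$ are independent,
\[
\log D_k=\Delta\log n+O_p(\log\log n),\qquad
\log\BF_k=-\frac\kappa2\log n+O_p(\log\log n).
\]
\item[(c)] If $b_i>C$ for all $i$, then the remainder in (a) is $\nu\log\log n+O(1)$, and those in (b) are $\nu\log\log n+O_p(1)$.
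\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:main}. In the routine case the exponent is
\begin{equation}\label{eq:routine}
\Delta=\frac12\Big[(r-1)^2-\min\Big\{\frac{\beta(r-1)}r,\ C_k(r)\Big\}\Big],
\end{equation}
and some of its values are as follows.
\[
\begin{array}{c|cccc}
 &\beta=1,\ k\geq1&\beta=4,\ k\geq1&\beta=r^2,\ k=1&\beta=r^2,\ k\geq2\\ \hline
r=2&1/4&0&0&0\\
r=3&5/3&2/3&1/2&1/2\\
r=4&33/8&3&1&3/2
\end{array}
\]
For nucleotides ($r=4$) with $\beta=4$, for instance, the evidence for a true hypothesis of independence grows like $n^{9/2}$. After one hidden ancestor is inserted it grows like $n^{3/2}$, up to logarithmic factors.

Two consequences of \eqref{eq:routine} deserve mention. First, $C_k(2)=1$, whereas $C_k(r)<(r-1)^2$ for $r\geq3$ and $k\geq1$. Hence
\[
\Delta=0\quad\text{if and only if}\quad r=2\ \text{ and }\ \beta\geq2.
\]
For $r=2$ and $\beta>2$, part (c) gives $\max_{\mathcal U_n}D_k\asymp(\log n)^k$. In this range no choice of tables from $\mathcal U_n$ improves on the rate of \citet{ZS}. This includes $2<\beta<4$, where the prior is unbounded.

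Second, $C_k(r)$ is nonincreasing in $k$ and equals $\binom r2$ exactly when $k\geq r-2$. So for $r\geq4$ the exponent $\Delta$ is the same for all $k\geq1$ if and only if $\beta\leq r^2/2$. The borderline is the Jeffreys prior $\mathrm{Dir}(\frac12,\dots,\frac12)$ on each row. At or below it, the leading term depends only on whether there are hidden ancestors. Above it, their number matters as well.

Since $\kappa>0$, the model $M_0$ is still selected in the limit when it is true. Other preferences need not survive.

\begin{proposition}\label{prop:reverse}
Let $X_0,Z_0$ have four states and let $X_1,Z_1,\dots,X_8,Z_8$ be binary. Suppose that all eighteen variables are independent, with strictly positive margins. Let $M$ be the network on these variables whose only edge is $X_0\to Z_0$, and let $M'$ have the eight edges $X_j\to Z_j$, $j\geq1$. Use BDeu priors with any common $\beta>0$. Then the Bayes factor of $M$ against $M'$ tends to $0$ in probability. If every edge of both networks is subdivided by $k\geq1$ hidden vertices, with as many states as its end points, then this Bayes factor tends to $\infty$ in probability.
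\end{proposition}

\begin{proof}
The marginal likelihoods factorise over the nine pairs. So the Bayes factor is $\BF_k(\mathbf u^0)/\prod_{j=1}^8\BF_k(\mathbf u^j)$, where $\mathbf u^j$ is the table of $(X_j,Z_j)$. For $k=0$ its logarithm is $\frac12(8-9)\log n+O_p(1)$. For $k\geq1$, by Theorem~\ref{th:main}(b), it is
\[
\tfrac12\big(\min\{8,4\beta\}-\min\{C_k(4),3\beta/4\}\big)\log n+O_p(\log\log n).
\]
The coefficient is positive because $C_k(4)\leq7$.
\end{proof}

\section{Discussion and conclusions}

The ambiguity identified by Zwiernik and Smith can reach the leading term of the complexity penalty. In Proposition~\ref{prop:reverse} the data, the two families of distributions and the rule for setting priors are all held fixed, and both graphs are modified in the same way. The preference is nevertheless reversed at a polynomial rate, and no fixed effective sample size prevents it.

The results also limit how much worse such examples can be made. In the routine case with $\beta\geq r^2/2$ we have $\kappa\geq\binom r2>\frac12(r-1)^2$. More than half of the BIC penalty of an edge then survives any fixed number of hidden ancestors. For small $\beta$ nearly all of it can be lost.

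Three questions remain open here. We have not found the coefficient of $\log\log n$ when some $b_i\leq C$. Outside the routine case, if \eqref{eq:last} fails, our two bounds need not match. Finally, we make no claim about tables in which some cell frequencies tend to zero.

\appendix
\section{Appendix}

\subsection{Two lemmas}\label{app:lemmas}

We use the following theorem of \citet{B98}; see also \citet[Theorem 1.2]{B06}. \emph{Let $\varphi(\zeta,z)$ be plurisubharmonic on $\mathbb C\times\mathbb C^N$, with $\varphi(\zeta,e^{\mathrm i\theta}z)=\varphi(\zeta,z)$ for all real $\theta$ and with $e^{-\varphi(\zeta,\cdot)}$ integrable. Then $\zeta\mapsto-\log\int e^{-\varphi(\zeta,z)}dz$ is subharmonic.}

The argument below combines log-concavity along a one-parameter group with a critical point. This idea is familiar in convex geometry from the (B)-theorem of \citet{CFM} and its use by \citet{Bob}. Berndtsson's theorem was applied to volume inequalities by \citet{CE}.

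Let $H_i$ be the space of complex $d_{i-1}\times d_i$ matrices and let $N_i=d_{i-1}d_i$ be its dimension.

\begin{lemma}\label{lem:iso}
Let $G_i\in H_i$ be independent standard complex Gaussian matrices, and let $T_i$ be any invertible complex-linear operator on $H_i$. For every $s>0$,
\[
\E\|T_1(G_1)\cdots T_m(G_m)\|^{-2s}\leq\prod_{i=1}^m|\det T_i|^{-2s/N_i}\cdot\E\|G_1\cdots G_m\|^{-2s}.
\]
\end{lemma}

\begin{proof}
By the polar decomposition, $T_i$ is $|\det T_i|^{1/N_i}e^{S_i}$ times a unitary operator on the right, where $S_i$ is Hermitian with trace zero. The unitary operator preserves the law of $G_i$, and the scalar factors out of the product. So we may assume that $T_i=e^{S_i}$.

On $H=\bigoplus H_i$ put $S=\bigoplus S_i$ and $F(z_1,\dots,z_m)=z_1\cdots z_m$. For $c>0$ define
\[
\varphi(\zeta,z)=\|z\|^2+s\log\big(c+\|F(e^{\zeta S}z)\|^2\big),\qquad
I(\zeta)=\int_He^{-\varphi(\zeta,z)}dz.
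\]
The function $\varphi$ is plurisubharmonic because $F(e^{\zeta S}z)$ is holomorphic in $(\zeta,z)$. It is invariant under $z\mapsto e^{\mathrm i\theta}z$ because $F$ is homogeneous. Hence $-\log I$ is subharmonic. Since $e^{\mathrm i\theta S}$ is unitary, $I$ depends only on $t=\operatorname{Re}\zeta$. Thus $-\log I(t)$ is convex on $\mathbb R$.

The substitution $w=e^{tS}z$ has Jacobian one. Making it and differentiating under the integral gives
\[
I'(0)=2\sum_i\int_H\langle S_iw_i,w_i\rangle\,d\omega(w),\qquad
d\omega=e^{-\|w\|^2}(c+\|F(w)\|^2)^{-s}dw.
\]
The measure $\omega$ is invariant under $(w_i)\mapsto(U_{i-1}w_iU_i^*)$ for all unitary matrices $U_0,\dots,U_m$. This action is irreducible on each $H_i$. By Schur's lemma, the second moment operator of $w_i$ under $\omega$ is a multiple of the identity of $H_i$. The $i$th term is therefore a multiple of $\operatorname{tr}S_i=0$.

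So $0$ minimises the convex function $-\log I$, and $I(1)\leq I(0)$. Let $c\downarrow0$ and use monotone convergence.
\end{proof}

The next lemma is a weighted form of the standard comparison of real and complex log canonical thresholds \citep{Sai}. \citet{Tian} uses such a comparison for Gaussian products.

\begin{lemma}\label{lem:real}
Let $f\neq0$ be a vector of real polynomials in $N$ variables. Let $\gamma_1,\dots,\gamma_N,\lambda>0$ and let $\mu\geq0$ be an integer. Suppose that for every compact $\Omega\subset\mathbb C^N$,
\[
\int_\Omega\|f(z)\|^{-2s}\prod_l|z_l|^{2\gamma_l-2}dz=O\big((\lambda-s)^{-\mu-1}\big)\qquad\text{as }s\uparrow\lambda.
\]
Then for every compact $\Omega'\subset\mathbb R^N$,
\[
\int_{\Omega'}\mathbf 1\{\|f(x)\|\leq\epsilon\}\prod_l|x_l|^{\gamma_l-1}dx=O\big(\epsilon^\lambda\ell(\epsilon)^\mu\big).
\]
\end{lemma}

\begin{proof}
By \citet{Hir}, the ideal generated by $f$ and the coordinate hyperplanes have a common log resolution $g$ defined over $\mathbb R$. The map $g$ is proper and birational. Around each real point of its domain there are local coordinates $y$, defined over $\mathbb R$, such that on a small complex polydisc
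\[
\|f(g(y))\|\asymp\prod_l|y_l|^{n_l},\qquad
|\det g'(y)|\prod_l|g_l(y)|^{\gamma_l-1}\asymp\prod_l|y_l|^{a_l-1},
\]
with integers $n_l\geq0$ and real $a_l$.

The complex integrand pulls back to a function comparable to $\prod_l|y_l|^{2(a_l-sn_l)-2}$. Its integral over the polydisc is infinite unless all $a_l-sn_l>0$, and is then comparable to $\prod_l(a_l-sn_l)^{-1}$. The hypothesis therefore gives $a_l>0$ and $a_l\geq\lambda n_l$ for all $l$, with $a_l=\lambda n_l$ for at most $\mu+1$ indices.

On the real part of the polydisc substitute $|y_l|=e^{-t_l}$. Its contribution to the real integral is at most a constant times the probability that a sum of independent exponential variables, with rates $a_l/n_l$ for $n_l>0$, exceeds $\log(1/\epsilon)-O(1)$. All the rates are at least $\lambda$, and at most $\mu+1$ of them equal $\lambda$. So this probability is $O(\epsilon^\lambda\ell(\epsilon)^\mu)$. By properness, finitely many such charts cover the real points above $\Omega'$.
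\end{proof}

\subsection{Proof of Proposition \ref{prop:ball}(i)}\label{app:upper}

We may assume that $\epsilon$ is small. Let $V_i\subset\mathbb R^{r_i}$ be the space of row vectors with sum zero. Let $A_i:V_{i-1}\to V_i$ be the restriction of $v\mapsto vP_i$, which is a $d_{i-1}\times d_i$ matrix in fixed orthonormal bases. The restriction of $W$ to $V_0$ is $A_1\cdots A_m$. We write $e_x$ for the coordinate vectors.

\medskip\noindent\emph{Step 1: removing the margin of $Z$.}
For a column vector $t\in\mathcal T=\{1\}\times[1,2]^{d_m}$ and a stochastic $r_0\times r_m$ matrix $R$, put $R^t(x,z)=R(x,z)t_z/(Rt)_x$. To realise this map on the parameters, set $h_m=t$, $h_{i-1}=P_ih_i$ and
\[
\widetilde P_i(x,y)=P_i(x,y)h_i(y)/h_{i-1}(x).
\]
The $\widetilde P_i$ are stochastic and their product is $W^t$. All entries of all the $h_i$ lie in $[1,2]$.

Given $P_{i+1},\dots,P_m$, each row of $P_i$ is transformed by a diffeomorphism of the simplex. Its Jacobian is bounded above and below, and it changes each coordinate by a factor in $[\frac12,2]$. So the conditional law of $\widetilde P_i$ is at most a constant times the law of $P_i$. Apply this for $i=1,\dots,m$ in turn. As $R\mapsto R^t$ is Lipschitz uniformly in $t$, there is a constant $K$ with
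\begin{equation}\label{eq:tilt}
\PP(\|W-Q\|\leq\epsilon)\leq\PP(\|W^t-Q^t\|\leq K\epsilon)\lesssim\PP(\|W-Q^t\|\leq K\epsilon)
\end{equation}
for all $t\in\mathcal T$.

Any single row $Q^t_x$ of $Q^t$ determines $t$, through $t_z=Q^t(x,z)Q(x,0)/(Q^t(x,0)Q(x,z))$. Thus, uniformly in $Q\in\mathcal Q_\eta$ and $x$,
\begin{equation}\label{eq:bilip}
\|Q^t_x-Q^{t'}_x\|\asymp\|t-t'\|\asymp\|Q^t-Q^{t'}\|.
\end{equation}
Let $\mathcal E$ be the event that $\|W-Q^t\|\leq K\epsilon$ for some $t\in\mathcal T$. For fixed $W$, the set of such $t$ has volume $O(\epsilon^{d_m})$ by \eqref{eq:bilip}. Integrating \eqref{eq:tilt} over $\mathcal T$ gives
\begin{equation}\label{eq:step1}
\PP(\|W-Q\|\leq\epsilon)\lesssim\epsilon^{d_m}\PP(\mathcal E).
\end{equation}

\medskip\noindent\emph{Step 2: replacing the prior by boxes.}
A probability vector $p$ on $r_i$ states has a coordinate $p_j\geq1/r_i$. Where this holds, the Dirichlet density is at most a constant times
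\[
\prod_{y\neq j}p_y^{\alpha_i-1}\lesssim\prod_{y\neq j}\int_{p_y/2}^1\delta_y^{\alpha_i-2}d\delta_y.
\]
Hence the law of a row of $P_i$ is dominated by a constant times a mixture of the laws of
\begin{equation}\label{eq:box}
e_j+\sum_{y\neq j}\delta_y\xi_y(e_y-e_j),
\end{equation}
where the $\xi_y$ are independent and uniform on $[-2,2]$. The mixture sums over $j$ and integrates over $\delta\in(0,1]^{d_i}$ against $\prod_y\delta_y^{\alpha_i-1}d\delta$.

Do this for every row $x$ of every $P_i$, with its own vertex $j(i,x)$ and scales $\delta_{ixy}$. The resulting matrices may have negative entries. Their rows still sum to one, so $W$, the $A_i$ and $\mathcal E$ are defined as before. Writing $v_{ix}=\prod_y\delta_{ixy}$, we obtain
\begin{equation}\label{eq:step2}
\PP(\mathcal E)\lesssim\sum_j\int\PP_{j,\delta}(\mathcal E)\prod_{i,x}v_{ix}^{\alpha_i-1}d\delta,
\end{equation}
where $\PP_{j,\delta}$ refers to the variables $\xi$.

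\medskip\noindent\emph{Step 3: centring.}
Fix $j$ and $\delta$. For each $i$ let $x_i$ be a row minimising $v_{ix}$. The vectors $e_x-e_{x_i}$, $x\neq x_i$, form a basis of $V_{i-1}$. Define $B_i:V_{i-1}\to V_i$ by
\begin{equation}\label{eq:B}
(e_x-e_{x_i})B_i=\sum_{y\neq j(i,x)}\delta_{ixy}\xi_{ixy}(e_y-e_{j(i,x)}),\qquad x\neq x_i.
\end{equation}
Condition on row $x_i$ of $P_i$ for every $i$. Then $A_i=A_i^0+B_i$ with $A_i^0$ constant. The $B_i$ are independent, and each is uniform on a parallelepiped symmetric about the origin.

The inequality of \citet{And} says that the volume of the intersection of two origin-symmetric convex sets, one of them bounded, does not increase when one is translated. It implies, for any linear map $\Lambda$ into a Euclidean space and any $c$ and $\rho$,
\begin{equation}\label{eq:anderson}
\PP(\|\Lambda B_i-c\|\leq\rho)\leq\PP(\|\Lambda B_i\|\leq\rho).
\end{equation}
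Indeed, projecting $c$ onto the range of $\Lambda$ only enlarges the set on the left, and makes it a translate of the set on the right.

Condition also on $B_2,\dots,B_m$. This fixes row $x_1$ of $W$. By \eqref{eq:bilip}, all values of $t$ that can witness $\mathcal E$ then lie within $O(\epsilon)$ of each other. So on $\mathcal E$ the product $A_1\cdots A_m$ lies within $K'\epsilon$ of a matrix that does not depend on $B_1$, for a constant $K'$. By \eqref{eq:anderson},
\[
\PP_{j,\delta}(\mathcal E)\leq\PP_{j,\delta}(\|B_1A_2\cdots A_m\|\leq K'\epsilon).
\]
The product is affine in each remaining $B_i$. Applying \eqref{eq:anderson} for $i=2,\dots,m$, each time conditionally on the other factors, gives
\begin{equation}\label{eq:step3}
\PP_{j,\delta}(\mathcal E)\leq\PP_{j,\delta}(\|B_1\cdots B_m\|\leq K'\epsilon).
\end{equation}
The right side involves neither $Q$ nor the scales in the rows $x_i$.

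\medskip\noindent\emph{Step 4: integrating out the rows $x_i$.}
Split the integral in \eqref{eq:step2} according to $(x_1,\dots,x_m)$, and insert \eqref{eq:step3}. Let $0<\tau<\min_i\alpha_i$. The indicator that $x_i$ minimises $v_{ix}$ is at most
\[
\Big(v_{ix_i}^{-1}\prod_{x\neq x_i}v_{ix}^{1/d_{i-1}}\Big)^{\alpha_i-\tau}.
\]
With this bound the scales in row $x_i$ contribute $\int v_{ix_i}^{\tau-1}d\delta=\tau^{-d_i}$. Therefore
\begin{equation}\label{eq:step4}
\PP(\mathcal E)\lesssim\tau^{-(d_1+\dots+d_m)}\sum_{j,x_1,\dots,x_m}\Phi_\tau(K'\epsilon),
\end{equation}
with a constant independent of $\tau$, where
\[
\Phi_\tau(\epsilon)=\int\mathbf 1\{\|B_1\cdots B_m\|\leq\epsilon\}\prod_{i}\prod_{x\neq x_i}\prod_y\delta_{ixy}^{\gamma_i(\tau)-1}\,d\delta\,d\xi,
\qquad
\gamma_i(\tau)=\alpha_i+\frac{\alpha_i-\tau}{d_{i-1}}.
\]
The integral is over the variables in \eqref{eq:B}, of which there are $N_i$ pairs $(\delta,\xi)$ for each $i$. It also makes sense for $\tau=0$, and $N_i\gamma_i(0)=b_i$.

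\medskip\noindent\emph{Step 5: complexification.}
The entries of $B_1\cdots B_m$ are real polynomials in $(\delta,\xi)$. Let these variables be complex. When no $\delta_{ixy}$ vanishes, \eqref{eq:B} defines an invertible linear map $\xi_i\mapsto B_i$ from $\mathbb C^{N_i}\cong H_i$ to $H_i$. Its determinant is a fixed nonzero constant times $\prod_{x\neq x_i}\prod_y\delta_{ixy}$.

On a compact set $\Omega$ the Gaussian density of $\xi$ is bounded below. We may therefore integrate over $\xi$ using Lemma~\ref{lem:iso}, and then over each $\delta_{ixy}$ in a disc. For $0<s<\min\{C,\min_iN_i\gamma_i(\tau)\}$ this gives
\begin{align}
\int_\Omega\|B_1\cdots B_m\|^{-2s}\prod|\delta_{ixy}|^{2\gamma_i(\tau)-2}\,d\delta\,d\xi
&\lesssim\E\|G_1\cdots G_m\|^{-2s}\prod_i\Big(\gamma_i(\tau)-\frac s{N_i}\Big)^{-N_i}\notag\\
&\lesssim(C-s)^{-\nu-1}\prod_i\Big(\gamma_i(\tau)-\frac s{N_i}\Big)^{-N_i}.\label{eq:step5}
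\end{align}
The last line follows by integrating the complex estimate of Theorem~\ref{th:gauss}.

Suppose first that every $b_i>C$. Fix $\tau>0$ so small that $N_i\gamma_i(\tau)>C$ for all $i$. Then \eqref{eq:step5} and Lemma~\ref{lem:real} give $\Phi_\tau(\epsilon)\lesssim\epsilon^C\ell(\epsilon)^\nu$. Together with \eqref{eq:step1} and \eqref{eq:step4}, this proves the claim with $\nu'=\nu$.

In general, the right side of \eqref{eq:step5} at $\tau=0$ is $O((\kappa-s)^{-\mu-1})$ for some integer $\mu\geq0$. So $\Phi_0(\epsilon)\lesssim\epsilon^\kappa\ell(\epsilon)^\mu$. Now take $\tau=1/\ell(\epsilon)$ and $a=\kappa/\min_i\alpha_i$. Since $\gamma_i(\tau)\geq\alpha_i$, the region where some $\delta_{ixy}<\epsilon^a$ contributes $O(\epsilon^\kappa)$ to $\Phi_\tau(K'\epsilon)$. Elsewhere $\delta_{ixy}^{-\tau}\leq e^a$, so the integrand is at most a constant times that of $\Phi_0(K'\epsilon)$. Now \eqref{eq:step1} and \eqref{eq:step4} give the claim with $\nu'=\mu+d_1+\dots+d_m$. \qed

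\subsection{Proof of Proposition \ref{prop:ball}(ii)}\label{app:lower}

Let $q$ be the common row of $Q$, and let $\rho>0$ be a sufficiently small constant. Put $\pi_0=e_0$ and $\pi_i=\pi_{i-1}P_i$. Row $x$ of $P_i$ is $\pi_i+(e_x-\pi_{i-1})A_i$. Hence $(A_i,\pi_i)_{i=1}^m$ are coordinates on the parameter space, and the change of variables is triangular with constant Jacobian. Row $x$ of $W$ is
\begin{equation}\label{eq:row}
\pi_m+(e_x-e_0)A_1\cdots A_m.
\end{equation}

Consider the region where every $\|A_i\|\leq\rho$, the vectors $\pi_1,\dots,\pi_k$ are within $\rho$ of uniform, and $\|\pi_m-q\|\leq\rho\epsilon$. There the entries of all the $P_i$, and so the prior density, are bounded below. If also $\|A_1\cdots A_m\|\leq\rho\epsilon$, then $\|W-Q\|\leq\epsilon$ by \eqref{eq:row}.

The norm of a real Gaussian matrix is independent of its direction. Conditioning on all $\|G_i\|\leq\rho$ therefore only increases the probability that $\|G_1\cdots G_m\|\leq\rho\epsilon$. The conditional density is bounded, so by Theorem~\ref{th:gauss} the admissible tuples $(A_i)$ have volume $\gtrsim\epsilon^C\ell(\epsilon)^\nu$. The constraint on $\pi_m$ contributes a factor $\asymp\epsilon^{d_m}$. This gives the first term.

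Next fix $i\leq k$. With probability $\gtrsim\epsilon^{b_i}$, all rows of $P_i$ are within $\rho\epsilon$ of $e_0$. Then $\|A_1\cdots A_m\|\leq K\rho\epsilon$, where $K$ depends only on the numbers of states. Given any $P_1,\dots,P_k$, the event that $\|A_m\|\leq\rho$ and $\|\pi_m-q\|\leq\rho\epsilon$ has probability $\gtrsim\epsilon^{d_m}$. By \eqref{eq:row}, the two events together imply $\|W-Q\|\leq\epsilon$. This gives the remaining terms. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

For $\mathbf u\in\mathcal U_n$ let $u_{x+}$ denote the row totals, and put $\widehat Q(x,z)=u_{xz}/u_{x+}$. Then $\widehat Q\in\mathcal Q_\eta$. The contribution of the margin of $X$ cancels from $D_k$, and so does $\prod\widehat Q(x,z)^{u_{xz}}$. Thus
\[
D_k=\frac{J_k}{J_0},\qquad
J_k=\E\exp\Big(-\sum_xu_{x+}\mathrm{KL}(\widehat Q_x\,\|\,W_x)\Big),
\]
where the expectation is under the prior of $M_1^{(k)}$.

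By Pinsker's inequality, the sum in the exponent is at least $cn\|W-\widehat Q\|^2$ for some $c>0$. For $W\in\mathcal Q_{\eta/2}$ it is at most $Kn\|W-\widehat Q\|^2$. The prior density of $M_1^{(0)}$ is bounded above and below on $\mathcal Q_{\eta/2}$, so $J_0\asymp n^{-r_0d_m/2}$ uniformly on $\mathcal U_n$.

By Proposition~\ref{prop:ball}(i),
\[
J_k\leq\int_0^\infty e^{-t}\,\PP\Big(\|W-\widehat Q\|\leq\sqrt{t/(cn)}\Big)dt\lesssim n^{-(d_m+\kappa)/2}(\log n)^{\nu'}.
\]
Since $r_0d_m-d_m=d_0d_m$, we get $D_k\lesssim n^\Delta(\log n)^{\nu'}$ uniformly on $\mathcal U_n$. Here $\nu'=\nu$ if all $b_i>C$.

For the lower bound let $Q\in\mathcal Q_\eta$ have equal rows, and put $R_n=\sqrt n\,\|\widehat Q-Q\|$. For large $n$,
\[
J_k\geq e^{-K(R_n+1)^2}\,\PP(\|W-Q\|\leq n^{-1/2}).
\]
By Proposition~\ref{prop:ball}(ii) and \eqref{eq:last}, it follows that $D_k\gtrsim e^{-K(R_n+1)^2}n^\Delta$. If $\kappa=C$, there is an additional factor $(\log n)^\nu$.

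For (a), take $Q$ with uniform rows and a table whose counts are all within one of $n/(r_0r_m)$. Then $R_n\to0$. For (b), take $Q$ to be the true conditional distribution and $\eta$ smaller than every true cell probability. Then $\mathbf u\in\mathcal U_n$ with probability tending to one, and $R_n=O_p(1)$. This proves all the statements about $D_k$, including those in (c).

Finally, $M_1^{(0)}$ and $M_0$ are regular nested models whose dimensions differ by $d_0d_m$. Under independence, the Laplace approximation and Wilks' theorem give $\log\BF_0=-\frac12d_0d_m\log n+O_p(1)$. The statements about $\BF_k=D_k\,\BF_0$ follow. \qed

\end{document}
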